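\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\dto}{\xrightarrow[n\rightarrow\infty]{\textup{d}}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Coupling Proof of the Phase Transition\\ in de Finetti Voting Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a de Finetti voting model, the members of a fixed number of growing groups vote independently given a random vector of biases. Toth proved that when the de Finetti measures are contractions of a fixed probability measure, the group voting margins have three different limits, according to whether the contraction is fast, critical, or slow. We give a short proof of this theorem. A coupling writes each margin as a simple random walk plus an independent drift, with an error controlled by the variance of a binomial distribution. All three regimes then follow at once from the central limit theorem for a fair coin, without characteristic functions, Taylor expansions, or any assumption on the fixed measure. The argument also covers groups in different regimes, as well as fast convergent de Finetti measures which are not contractions.
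\end{abstract}

Keywords: probabilistic voting models, de Finetti representation, coupling, limit theorems, phase transitions

2020 Mathematics Subject Classification: 60F05, 82B20, 91B12

\section{Introduction}

A probabilistic model of a binary vote among $n$ people is a probability distribution on $\{-1,1\}^{n}$, or, in the language of statistical mechanics, a spin model. The quantity of interest is the voting margin, the sum of all votes. If the voters toss independent fair coins, the per capita margin is of order $n^{-1/2}$. This fact lies behind Penrose's square root law \cite{Penrose} for two-tier voting systems. Election data, however, point to a much slower decay \cite{GKB,GKT}. Toth \cite{Toth} accounted for this by letting the voters share a random bias that fades as the population grows, and found a phase transition in the speed at which it fades. The purpose of this article is to give a simpler proof of that result.

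We work in the setting of \cite{Toth}. A population of size $n$ is divided into a fixed number $M$ of groups. Group $\lambda$ has $n_{\lambda}=n_{\lambda}(n)$ members, and each $n_{\lambda}$ tends to infinity with $n$. The vote of member $i$ of group $\lambda$ is $X_{\lambda i}\in\{-1,1\}$.

\begin{defn}\label{def:model}
Fix a measurable map $m\mapsto\bar{m}$ from $\IR^{M}$ to $[-1,1]^{M}$ which is increasing in each component and satisfies $\bar{m}_{\lambda}/m_{\lambda}\rightarrow1$ as $m\rightarrow0$ with $m_{\lambda}\neq0$, for every $\lambda$. Given probability measures $\mu_{n}$ on $\IR^{M}$, the \emph{de Finetti voting model} with \emph{de Finetti measures} $(\mu_{n})_{n}$ is the sequence of distributions
\[
\IP_{n}\left(X_{\lambda i}=x_{\lambda i}\textup{ for all }\lambda,i\right):=\int_{\IR^{M}}\prod_{\lambda=1}^{M}\prod_{i=1}^{n_{\lambda}}\frac{1+\bar{m}_{\lambda}x_{\lambda i}}{2}\,\mu_{n}(\textup{d}m).
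\]
Its \emph{group voting margins} are $S_{n,\lambda}:=\sum_{i=1}^{n_{\lambda}}X_{\lambda i}$.
\end{defn}

\begin{rem}
The definition in \cite{Toth} also asks for symmetric $\mu_{n}$ and prescribes the limits of $\bar{m}$ at infinity. We need neither condition. Apart from its range and measurability, all we use about $\bar{m}$ is that for each $\eta>0$,
\begin{equation}
\left|\bar{m}_{\lambda}-m_{\lambda}\right|\leq\eta\left|m_{\lambda}\right|\quad\textup{for all }\lambda\textup{ and all }m\textup{ close enough to }0.\label{eq:mbar}
\end{equation}
For $m_{\lambda}\neq0$, this restates the assumed limit. It extends to $m_{\lambda}=0$ by monotonicity, letting $m_{\lambda}$ approach $0$ from either side.
\end{rem}

The proof in \cite{Toth} expands the conditional characteristic function of the margins. The fast regime takes four lemmas on truncation and error terms, and the other two regimes each have an expansion of their own. The details are given for measures on $[-1,1]^{M}$, and the proof for groups in different regimes is omitted.

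The closest work in terms of method is that of Barhoumi-Andr\'eani, Butzek, and Eichelsbacher \cite{BBE} on the single-group Curie-Weiss model. They explain its phase transition as a competition between the randomness of the coins and that of the bias, and we adopt this point of view. Their scheme, which applies to general mixtures, replaces the conditional sum by a Gaussian variable by means of a Berry-Esseen type inequality from Stein's method. Braha and de Aguiar \cite[Appendix C]{BA} separate the same two sources of randomness in a beta-binomial voting model, using a normal approximation which is uniform in the bias. A general limit theory for partially exchangeable arrays is due to Fortini, Ladelli, and Regazzini \cite{FLR}.

The arguments in \cite{BBE,BA,Toth} all prove or quote a normal approximation for coins whose bias varies with $n$. Our simplification is to remove this step. We compare each vote with the one the same voter would have cast without any bias, and count the votes that differ. Only fair coins are then left to approximate. The tool is the classical monotone coupling by uniform random variables (see e.g.\ \cite{Lindvall}). It also appears in \cite[(7) and Remark 2.2]{BBE}, where it serves to refine the rate of convergence at the critical temperature. The estimate we draw from it is the familiar variance formula for an increment of an empirical distribution function. Our contribution is the observation that this estimate suffices for the whole theorem.

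Section \ref{sec:Results} states the coupling and the limit theorems, the main one being Theorem \ref{thm:phase}. They are proved in Section \ref{sec:Proofs}. Section \ref{sec:Examples} gives examples, and Section \ref{sec:Conclusion} concludes. The local limit theorem in \cite{Toth} is a separate result which we do not treat.

\section{\label{sec:Results}Results}

\begin{notation}
We write $x\circ y$ for the componentwise product of $x,y\in\IR^{M}$, and $f_{n}=\Theta(g_{n})$ if $f_{n}/g_{n}$ eventually lies between two positive constants. Convergence in distribution is marked by a `d' over the arrow. Throughout, $Z_{n}$ is a random vector with distribution $\mu_{n}$, and $B_{n}:=\overline{Z_{n}}$ is its image under $m\mapsto\bar{m}$, the vector of biases. The vector $G$ has the standard normal distribution $\mathcal{N}(0,I_{M})$ and is independent of all other random variables.
\end{notation}

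All the results rest on the following decomposition.

\begin{lem}\label{lem:coupling}
Every de Finetti voting model can be realised in such a way that
\begin{equation}
S_{n,\lambda}=T_{n,\lambda}+n_{\lambda}B_{n,\lambda}+R_{n,\lambda},\qquad\IE R_{n,\lambda}^{2}\leq2n_{\lambda}\,\IE\left|B_{n,\lambda}\right|,\label{eq:decomp}
\end{equation}
where $T_{n,\lambda}$ is a sum of $n_{\lambda}$ independent fair signs, and $T_{n,1},\ldots,T_{n,M},B_{n}$ are independent. If $(\mu_{n})_{n}$ converges weakly to the Dirac measure $\delta_{0}$, i.e.\ if $Z_{n}\rightarrow0$ in probability, then $R_{n,\lambda}/\sqrt{n_{\lambda}}\rightarrow0$ in $L^{2}$.
\end{lem}

Thus, the error is negligible next to the random walk, however slowly the bias fades. It only remains to compare the walk $T_{n,\lambda}$ with the drift $n_{\lambda}B_{n,\lambda}$. We begin with the case in which the walk dominates.

\begin{thm}[{\cite[Theorem 11]{Toth}}]\label{thm:fast}
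Consider a de Finetti voting model, and suppose there are positive numbers $\varepsilon_{n,\lambda}$ with $\varepsilon_{n,\lambda}\sqrt{n_{\lambda}}\rightarrow0$ for every $\lambda$ and $\mu_{n}\left(\prod_{\lambda}[-\varepsilon_{n,\lambda},\varepsilon_{n,\lambda}]\right)\rightarrow1$. Then
\[
\left(\frac{S_{n,1}}{\sqrt{n_{1}}},\ldots,\frac{S_{n,M}}{\sqrt{n_{M}}}\right)\dto G.
\]
\end{thm}

At lower speeds, the drift survives in the limit, so its shape has to be specified.

\begin{defn}\label{def:contraction}
Let $Z$ have an arbitrary distribution $\mu$ on $\IR^{M}$, and let $\varepsilon_{n}\in(0,\infty)^{M}$ tend to $0$. A de Finetti voting model is a \emph{contraction model} if $\mu_{n}$ is the distribution of $\varepsilon_{n}\circ Z$ for each $n$. We call group $\lambda$ \emph{fast}, \emph{critical}, or \emph{slow} if $\varepsilon_{n,\lambda}\sqrt{n_{\lambda}}$ tends to $0$, to some $h_{\lambda}\in(0,\infty)$, or to $\infty$, respectively. We set
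\[
\gamma_{n,\lambda}:=\begin{cases}
\sqrt{n_{\lambda}} & \textup{if }\lambda\textup{ is fast or critical,}\\
\varepsilon_{n,\lambda}n_{\lambda} & \textup{if }\lambda\textup{ is slow,}
\end{cases}\qquad\boldsymbol{S}_{n}:=\left(\frac{S_{n,1}}{\gamma_{n,1}},\ldots,\frac{S_{n,M}}{\gamma_{n,M}}\right).
\]
\end{defn}

\begin{thm}[{\cite[Theorem 13]{Toth}}]\label{thm:phase}
In a contraction model, the following statements hold.
\begin{enumerate}
\item If all groups are fast, then $\boldsymbol{S}_{n}\dto G$.
\item If all groups are critical, then $\boldsymbol{S}_{n}\dto G+h\circ Z$, where $h:=(h_{1},\ldots,h_{M})$.
\item If all groups are slow, then $\boldsymbol{S}_{n}\dto Z$.
\end{enumerate}
\end{thm}

\begin{rem}
In \cite{Toth}, the critical limit is written as the convolution $\mathcal{N}(0,I_{M})\ast(h\circ\mu)$. In that formula, $h\circ\mu$ has to be read as the distribution of $h\circ Z$, which is the measure the proof there arrives at. The convention $h\circ\mu(A)=\mu(h\circ A)$ of \cite{Toth}, taken literally, would put $1/h_{\lambda}$ in place of $h_{\lambda}$.
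\end{rem}

The groups need not share a regime.

\begin{thm}[{\cite[Theorem 16]{Toth}}]\label{thm:mixed}
Suppose each group of a contraction model is fast, critical, or slow, and let $(a_{\lambda},b_{\lambda})$ be $(1,0)$, $(1,h_{\lambda})$, or $(0,1)$ accordingly. Then
\[
\boldsymbol{S}_{n}\dto a\circ G+b\circ Z.
\]
\end{thm}

Since Lemma \ref{lem:coupling} bounds a moment of the error, it also yields the order of the expected per capita margins, which convergence in distribution alone does not determine.

\begin{cor}\label{cor:margins}
If the de Finetti measures converge weakly to $\delta_{0}$, then for each $\lambda$
\begin{equation}
\IE\left(\frac{\left|S_{n,\lambda}\right|}{n_{\lambda}}\right)=\Theta\left(n_{\lambda}^{-1/2}+\IE\left|B_{n,\lambda}\right|\right).\label{eq:margins}
\end{equation}
In particular, consider a contraction model in which either $\mu$ has bounded support, or $\IE|Z_{\lambda}|<\infty$ and $|\bar{m}_{\lambda}|\leq C|m_{\lambda}|$ on $\IR^{M}$ for some constant $C$. Then the order in \eqref{eq:margins} is $n_{\lambda}^{-1/2}$ if $\lambda$ is fast or critical. It is $\varepsilon_{n,\lambda}$ if $\lambda$ is slow and $\IP(Z_{\lambda}\neq0)>0$.
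\end{cor}

The statement about contraction models is \cite[Corollary 17]{Toth} with integrability and non-degeneracy assumptions added. Example \ref{exa:counter} shows that it fails if they are dropped. The three limit theorems need no such assumptions.

\section{\label{sec:Proofs}Proofs}

We use two textbook facts.
\begin{itemize}
\item \emph{The de Moivre-Laplace theorem} \cite[Section 3.1]{Durrett}: a sum of $k$ independent fair signs, divided by $\sqrt{k}$, converges in distribution to $\mathcal{N}(0,1)$ as $k\rightarrow\infty$.
\item \emph{The basic rules of weak convergence} \cite[Sections 2 and 3]{Billingsley}: independent random vectors that converge in distribution do so jointly, with independent limits. Convergence in distribution is preserved by continuous maps, and by adding a term that tends to $0$ in probability.
\end{itemize}
For the independent random walks of Lemma \ref{lem:coupling}, they give
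\begin{equation}
\left(\frac{T_{n,1}}{\sqrt{n_{1}}},\ldots,\frac{T_{n,M}}{\sqrt{n_{M}}}\right)\dto G.\label{eq:fair}
\end{equation}

\subsection{Proof of Lemma \ref{lem:coupling}}

Give each voter a threshold $U_{\lambda i}$, uniformly distributed on $[-1,1]$. The thresholds are independent of each other and of $(Z_{n})_{n}$. Define the votes with and without bias by
\[
X_{\lambda i}:=2\cdot\mathbf{1}\{U_{\lambda i}\leq B_{n,\lambda}\}-1,\qquad Y_{\lambda i}:=2\cdot\mathbf{1}\{U_{\lambda i}\leq0\}-1.
\]
Given $B_{n}$, the $X_{\lambda i}$ are independent and equal $1$ with probability $(1+B_{n,\lambda})/2$, so their joint distribution is $\IP_{n}$. The $Y_{\lambda i}$ are fair signs, independent of each other and of $B_{n}$. Set $T_{n,\lambda}:=\sum_{i=1}^{n_{\lambda}}Y_{\lambda i}$.

Condition on $B_{n,\lambda}=s$. A voter's two votes differ exactly when the threshold falls between $0$ and $s$, and then $X_{\lambda i}-Y_{\lambda i}=2\sgn(s)$. The number $K$ of such voters in group $\lambda$ is binomial with parameters $n_{\lambda}$ and $p:=|s|/2$. Hence,
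\[
R_{n,\lambda}:=S_{n,\lambda}-T_{n,\lambda}-n_{\lambda}B_{n,\lambda}=2\sgn(s)\left(K-n_{\lambda}p\right)
\]
has conditional second moment $4n_{\lambda}p(1-p)\leq2n_{\lambda}|s|$. Averaging over $s$ proves \eqref{eq:decomp}.

If $Z_{n}\rightarrow0$ in probability, then so does $B_{n}$ by \eqref{eq:mbar}. As $|B_{n,\lambda}|\leq1$, we obtain $\IE R_{n,\lambda}^{2}/n_{\lambda}\leq2\,\IE|B_{n,\lambda}|\rightarrow0$. \qed

\subsection{Proof of Theorem \ref{thm:fast}}

By assumption, $\sqrt{n_{\lambda}}Z_{n,\lambda}\rightarrow0$ in probability for every $\lambda$. In particular, $Z_{n}\rightarrow0$ in probability. By \eqref{eq:mbar} and Lemma \ref{lem:coupling},
\[
\frac{S_{n,\lambda}-T_{n,\lambda}}{\sqrt{n_{\lambda}}}=\sqrt{n_{\lambda}}B_{n,\lambda}+\frac{R_{n,\lambda}}{\sqrt{n_{\lambda}}}\rightarrow0
\]
in probability, and the claim follows from \eqref{eq:fair}. \qed

\subsection{Proof of Theorems \ref{thm:phase} and \ref{thm:mixed}}

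Take $Z_{n}:=\varepsilon_{n}\circ Z$. Then $Z_{n}\rightarrow0$ pointwise, and \eqref{eq:mbar} gives $B_{n,\lambda}/\varepsilon_{n,\lambda}\rightarrow Z_{\lambda}$ pointwise. Dividing \eqref{eq:decomp} by $\gamma_{n,\lambda}$ yields
\[
\frac{S_{n,\lambda}}{\gamma_{n,\lambda}}=\frac{\sqrt{n_{\lambda}}}{\gamma_{n,\lambda}}\cdot\frac{T_{n,\lambda}}{\sqrt{n_{\lambda}}}+\frac{\varepsilon_{n,\lambda}n_{\lambda}}{\gamma_{n,\lambda}}\cdot\frac{B_{n,\lambda}}{\varepsilon_{n,\lambda}}+\frac{\sqrt{n_{\lambda}}}{\gamma_{n,\lambda}}\cdot\frac{R_{n,\lambda}}{\sqrt{n_{\lambda}}}.
\]
By Definition \ref{def:contraction}, $\sqrt{n_{\lambda}}/\gamma_{n,\lambda}\rightarrow a_{\lambda}$ and $\varepsilon_{n,\lambda}n_{\lambda}/\gamma_{n,\lambda}\rightarrow b_{\lambda}$. Regard the three summands as vectors indexed by $\lambda$. The first converges in distribution to $a\circ G$ by \eqref{eq:fair}. The second is independent of the first and converges to $b\circ Z$. The third tends to $0$ in probability by Lemma \ref{lem:coupling}. Therefore, $\boldsymbol{S}_{n}\dto a\circ G+b\circ Z$. This is Theorem \ref{thm:mixed}, and Theorem \ref{thm:phase} is the case where all groups are in the same regime. \qed

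\subsection{Proof of Corollary \ref{cor:margins}}

For real $x$ and $y$, we have $|y+x|+|y-x|=2\max\{|x|,|y|\}$. Since $T_{n,\lambda}$ is symmetric and independent of $B_{n}$, it follows that
\[
\IE\left|T_{n,\lambda}+n_{\lambda}B_{n,\lambda}\right|=\IE\max\left\{ |T_{n,\lambda}|,n_{\lambda}|B_{n,\lambda}|\right\} =\Theta\left(\IE|T_{n,\lambda}|+n_{\lambda}\IE|B_{n,\lambda}|\right).
\]
Here $\IE|T_{n,\lambda}|=\Theta(\sqrt{n_{\lambda}})$, because
\[
\sqrt{n_{\lambda}}\,\IP\left(|T_{n,\lambda}|\geq\sqrt{n_{\lambda}}\right)\leq\IE|T_{n,\lambda}|\leq\left(\IE T_{n,\lambda}^{2}\right)^{1/2}=\sqrt{n_{\lambda}}
\]
and the probability on the left has a positive limit by \eqref{eq:fair}. Lemma \ref{lem:coupling} gives $\IE|R_{n,\lambda}|=o(\sqrt{n_{\lambda}})$, so \eqref{eq:margins} follows from the triangle inequality.

In a contraction model, either of the two assumptions bounds $|B_{n,\lambda}|/\varepsilon_{n,\lambda}$, for all large $n$, by a fixed multiple of the integrable variable $|Z_{\lambda}|$. For bounded support, this is a consequence of \eqref{eq:mbar}. By dominated convergence, $\IE|B_{n,\lambda}|/\varepsilon_{n,\lambda}\rightarrow\IE|Z_{\lambda}|$. Inserting this into \eqref{eq:margins} proves the remaining claims. \qed

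\section{\label{sec:Examples}Examples of de Finetti Voting Models}

The first example is the model proposed in \cite{Toth} for election data, with a wider range of exponents.

\begin{example}
Let $\bar{m}=m$ on $[-1,1]^{M}$, let $\mu$ be supported on $\{-1,1\}^{M}$, and take $\varepsilon_{n,\lambda}=n_{\lambda}^{-\alpha_{\lambda}}$ with $\alpha_{\lambda}>0$. Group $\lambda$ is fast, critical, or slow according to whether $\alpha_{\lambda}$ is greater than, equal to, or less than $1/2$. Theorem \ref{thm:mixed} gives the joint limit of the margins. By Corollary \ref{cor:margins}, the expected per capita margin is of order $n_{\lambda}^{-\min\{\alpha_{\lambda},1/2\}}$.
\end{example}

The second example explains the assumptions in Corollary \ref{cor:margins}.

\begin{example}\label{exa:counter}
Consider a contraction model with $M=1$ and $\bar{m}=\tanh m$. If $\mu=\delta_{0}$, the votes are independent fair signs whatever $\varepsilon_{n}$ is. Hence, $\IE|S_{n,1}|/n$ is of order $n^{-1/2}$ even in the slow regime.

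If $\mu$ is the standard Cauchy distribution, then $\IE|Z|=\infty$, and Fatou's lemma gives $\IE|B_{n,1}|/\varepsilon_{n}\rightarrow\infty$. By \eqref{eq:margins}, the order of $\IE|S_{n,1}|/n$ is then strictly larger than $n^{-1/2}$ in the critical regime, and strictly larger than $\varepsilon_{n}$ in the slow regime. Theorem \ref{thm:phase} nevertheless applies to both choices of $\mu$.
\end{example}

\section{\label{sec:Conclusion}Conclusion}

When the de Finetti measures converge weakly to $\delta_{0}$, each group voting margin is a simple random walk plus an independent drift, up to an error of $o(\sqrt{n_{\lambda}})$ in $L^{2}$. In a contraction model, the walk lives on the scale $\sqrt{n_{\lambda}}$ and the drift on the scale $\varepsilon_{n,\lambda}n_{\lambda}$. The phase transition is the comparison of these two scales:
\begin{itemize}
\item Under fast contraction, only the walk remains, and the limit is $G$.
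\item At the critical speed, both terms remain, and the limit is $G+h\circ Z$.
\item Under slow contraction, only the drift remains, and the limit is $Z$.
\end{itemize}

\end{document}
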